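# Most Permissive Strategy Templates for Stochastic Parity Games: When They Exist, and the Exponential Cost of Surviving Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Strategy templates* describe sets of winning strategies by prohibited edges, live-groups and co-live edges, so that a controller can adapt to faults and new requirements. This work determines how permissive an almost-sure winning, conflict-free template for a finite stochastic parity game can be when it may use deterministically updated memory. First, a most permissive finite-memory template exists if and only if the game has no *hidden trap*, which can be tested in polynomial time given the winning set. In that case one template captures exactly the almost-sure winning strategies, with memory depending only on the number of priorities. This covers all Markov decision processes and all Büchi and co-Büchi games. Second, every game has a finite-memory template that survives every permanent edge fault that the game itself survives. Such templates can require $2^{\Omega(n)}$ memory states for games with $n$ vertices, $O(n)$ edges and three priorities. This is tight up to the constant in the exponent, whereas $O(n)$ states suffice for three priorities without random vertices. Third, templates with unbounded counters capture all finite-memory almost-sure winning strategies in every game.

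**Keywords:** stochastic game, parity game, strategy template, permissive controller, resiliency, memory lower bound

## 1. Introduction

A logical controller for a cyber-physical system is often obtained by solving a game between the system and its environment. *Stochastic games* add a third, random player who models noise. Solving the game gives one winning strategy, and this strategy may become useless when an actuator fails or a requirement is added.

*Strategy templates* address this problem by describing many winning strategies at once. Phalakarn, Pruekprasert and Hasuo [1] extended templates to stochastic parity games and compared them by permissiveness and by size. They named a most permissive winning template as the goal, but did not determine when one exists or how large it must be. Two basic questions thus remain. Can a template keep *every* winning strategy? If not, can a small template at least keep enough strategies to survive every survivable fault?

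### 1.1. Related Works

Anand, Nayak and Schmuck [2] introduced winning strategy templates for deterministic games. Their safety templates keep all winning strategies, but already their Büchi templates do not [2, Ex. 2]. Templates have since been used for runtime shielding [3] and extended to concurrent games [4]. Baier et al. [5] combine them with stochastic invariants for quantitative objectives. For optimal play, their completeness guarantee is that *some* optimal strategy is captured.

The closest work on size is by Bernet, Janin and Walukiewicz [6]. For a deterministic parity game, they construct a winning nondeterministic strategy that allows the behaviors of all memoryless winning strategies. It keeps one counter, bounded by the number of vertices, for each odd priority. Separating automata give quasi-polynomial alternatives to these counters [7], and a related construction exists for Muller games [8]. Almost-sure winning reduces to deterministic parity games through small gadgets [9], so one might expect similar bounds for stochastic games. We show that they fail.

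Klein, Baier and Klüppelholz [10] obtain *most general* controllers for non-probabilistic systems in a different formalism, based on decision functions and fairness conditions. The assumptions of Anand et al. [11] keep all cooperative solutions of a parity objective by means of conditional live-groups. Our first construction emulates such conditions with memory, and works in the presence of an adversary and of randomness.

Our lower bound adapts bottleneck counting from proof complexity [12], including the choice of an object of intermediate complexity [13]. Our counter templates use growing thresholds, an idea also used to enforce properties of Markov chains by restarting [14].

### 1.2. Contributions

We consider conflict-free, almost-sure winning templates with deterministically updated memory. The templates of [1, 2] have one memory state, so our negative results apply to them.

1. We characterize the stochastic parity games that have a most permissive finite-memory template. For these games we construct a template that captures exactly the almost-sure winning strategies, including mixed and infinite-memory ones. We also treat other $\omega$-regular objectives and subgame-optimal strategies. (Sect. 3)
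2. We prove that templates surviving all survivable permanent faults need $2^{\Theta(|E|)}$ memory states in the worst case, where $E$ is the edge set. The lower bound holds with three priorities and any number of live-groups and co-live edges. (Sect. 4)
3. We show that two unbounded counters per odd priority and one further bit suffice to keep all finite-memory almost-sure winning strategies. (Sect. 5)

The table gives the number of memory states for $n$ vertices and priorities $\{0,1,2\}$. The exponential cost arises only when all three players are present.

| Games | Keeping all winning strategies | Surviving all survivable faults |
|---|---|---|
| No adversary | at most 12 | at most 12 |
| No random player | can be impossible with finite memory | $O(n)$ [6] |
| All three players | can be impossible with finite memory | $2^{\Theta(\lvert E\rvert)}$ in the worst case |

## 2. Preliminaries

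### 2.1. Stochastic Games

A *stochastic game (SG)* $G=(V,E,(V_\square,V_\bigcirc,V_\triangle))$ is a finite directed graph without dead ends, whose vertices are partitioned among players Even, Odd and Random. The owner of the current vertex picks a successor, and Random does so uniformly. The game is a *Markov decision process (MDP)* if $V_\bigcirc=\emptyset$.

A *strategy* maps each finite path ending at a vertex of its player to a distribution on successors. It is *pure* if it does not randomize, and *memoryless* if it depends only on the current vertex. It is *finite-memory* if it depends only on the current vertex and the state of a deterministic finite automaton reading the path. Strategies $\sigma$ of Even and $\tau$ of Odd induce a measure $\Pr^{\sigma,\tau}_v$ on infinite paths from $v$.

Given priorities $p:V\to\{0,\dots,d\}$, the *parity objective* $\varphi$ requires the least priority seen infinitely often to be even. A strategy $\sigma$ is *almost-sure winning from $v$* if $\Pr_v^{\sigma,\tau}[\varphi]=1$ for all $\tau$. The *winning set* $W$ consists of the vertices from which such a strategy exists. The *value* of $v$ is $\mathrm{val}(v)=\sup_\sigma\inf_\tau\Pr_v^{\sigma,\tau}[\varphi]$.

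**Theorem 1 ([9, 15]).** *Player Even has a pure memoryless strategy that guarantees the value from every vertex. In particular, it is almost-sure winning from every vertex of $W$.*

We fix such a strategy $\sigma_0$. A move of Even that differs from $\sigma_0$ is a *deviation*. Only edges of Even can leave $W$, and almost-sure winning strategies never use these edges. So the restriction of $G$ to $W$ is again an SG.

### 2.2. End Components

An *end component* is a nonempty, strongly connected set of edges that contains all outgoing edges of each of its Random vertices. It is *good* if its least priority is even, and *bad* otherwise. For an infinite path, $\mathrm{Inf}$ denotes the set of edges used infinitely often.

**Lemma 2.** *(i) Under any pair of strategies, $\mathrm{Inf}$ is almost surely an end component.*

*(ii) Let $\sigma$ be pure, memoryless and almost-sure winning from a vertex of an end component $H$. If all of Even's edges in $H$ are chosen by $\sigma$, then $H$ is good.*

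*Proof.* Part (i) is standard [16]. For (ii), let Odd choose uniformly among his edges in $H$. Then $\mathrm{Inf}=H$ almost surely. ∎

### 2.3. Strategy Templates with Memory

A *memory* is a countable set $M$ with an initial state $m_0$ and an update function $\mu:M\times E\to M$. The product $G\times M$ has an edge from $(u,m)$ to $(v,\mu(m,(u,v)))$ for each $(u,v)\in E$. The vertex $(u,m)$ lies *over* $u$ and inherits its owner and priority. We identify paths of $G$ from $v$ with paths of $G\times M$ from $(v,m_0)$.

**Definition 3 (Strategy Template).** A *template* $T=(M,P,\mathbb L,C)$ consists of a memory, a set $P$ of *prohibited edges*, a family $\mathbb L$ of edge sets called *live-groups*, and a set $C$ of *co-live edges*. All these edges belong to Even in $G\times M$. The template is *finite* if $M$ is. It induces the condition $\psi_T=\psi_P\wedge\psi_{\mathbb L}\wedge\psi_C$ on paths, where:

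- $\psi_P$: no edge of $P$ is used;
- $\psi_{\mathbb L}$: for each $L\in\mathbb L$, if sources of edges of $L$ are visited infinitely often, then edges of $L$ are used infinitely often;
- $\psi_C$: only finitely many steps use an edge of $C$.

A strategy $\sigma$ *follows $T$ from $v$* if $\Pr_v^{\sigma,\tau}[\psi_T]=1$ for all $\tau$. An edge is *free* if it is not in $P\cup C$.

**Definition 4 (Winning Template).** A template is *conflict-free* if every vertex of $G\times M$ has a free edge and every source of a live-group $L$ has a free edge in $L$. It is *winning* if it is conflict-free and $\Pr_v^{\sigma,\tau}[\psi_T]=1$ implies $\Pr_v^{\sigma,\tau}[\varphi]=1$, for all $v\in W$, $\sigma$ and $\tau$.

For $|M|=1$, these are the conflict-free almost-sure winning templates of [1].

Call a vertex of $G\times M$ *accessible* if a path without prohibited edges leads to it from some $(v,m_0)$ with $v\in W$. Let $\sigma_T$ be the strategy that chooses uniformly among the free edges.

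**Lemma 5.** *If $T$ is finite and winning, then $\sigma_T$ is almost-sure winning from every accessible vertex. In particular, accessible vertices lie over $W$.*

*Proof.* Fix a path witnessing that $x$ is accessible. Let Even move along this path, and switch to $\sigma_T$ once the play completes it or leaves it. She uses no prohibited edge and finitely many co-live edges. By conflict-freeness she satisfies all live-groups almost surely. Hence $\varphi$ holds almost surely.

Odd can help to complete the path, which then has positive probability, and can continue arbitrarily afterwards. So $\sigma_T$ wins almost surely from $x$. ∎

## 3. Most Permissive Strategy Templates

**Definition 6 (Most Permissive and Exact Templates).** A finite winning template $T$ is *most permissive* if every strategy that follows some finite winning template from $v\in W$ also follows $T$ from $v$. It is *exact* if every strategy that is almost-sure winning from $v$ follows $T$ from $v$.

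An exact template is most permissive. In [1], templates are compared by their sets of paths. A greatest template in that order is also most permissive in our sense, so the non-existence result below covers both orders.

### 3.1. Hidden Traps

**Definition 7 (Hidden Trap).** Consider $G$ restricted to $W$. A *trap* is an end component that contains all outgoing edges of each of its Even vertices. A *hidden trap* is a bad trap that is contained in a good end component.

**Example.** Let Odd own a vertex $o$ and Even a vertex $e$, both of priority 2. Add vertices $z$ and $b$ of priorities 0 and 1, and the edges
$$o\to z\to o,\qquad o\to e\to o,\qquad e\to b\to o.$$
Even wins everywhere by avoiding $b$. The edges among $o,e,b$ form a bad trap, and the whole graph is a good end component. So this deterministic game has a hidden trap.

Intuitively, only prohibited or co-live edges can keep Even from losing inside a trap. The surrounding good component lets a winning strategy use those same edges forever.

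### 3.2. Constructing Exact Templates

In this subsection, $G$ has no hidden trap. We prohibit the edges leaving $W$ and put no constraints outside $W$. We may therefore assume $W=V$.

Call an edge *inner* if it belongs to a good end component, and *outer* otherwise. The union of two good end components with a common vertex is a good end component. Hence every end component consisting of inner edges lies in a good one.

Fix an odd priority $i$. An *$i$-trap* is a trap of inner edges whose vertices all have priority at least $i$. Since there is no hidden trap,
$$\text{no $i$-trap contains a vertex of priority $i$.}\tag{1}$$
The union of two $i$-traps with a common vertex is an $i$-trap. So the vertices of priority at least $i$ split into *classes*: the vertex sets of the maximal $i$-traps, and singletons for the remaining vertices. A class is *steerable* if it is a single Even or Random vertex that lies in no $i$-trap.

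Given an ordering of the classes, an edge from a class is *descending* if it is outer, leads to a priority below $i$, or leads to an earlier class.

**Lemma 8.** *The classes can be ordered so that every steerable class has a descending edge, and every edge leaving a non-steerable class is descending.*

*Proof.* List the classes one at a time, always choosing a class that meets its requirement. Suppose that this process gets stuck. Then all edges of each unlisted steerable class are inner and lead to unlisted classes. Each other unlisted class has an inner edge to a different unlisted class, and we select one such edge.

Form a graph on the unlisted vertices from the edges of the steerable classes, the selected edges, and the edges of the unlisted maximal $i$-traps. This graph has no dead end, and it contains all edges of its Even and Random vertices. So any bottom strongly connected component of it is an $i$-trap, and lies in a maximal $i$-trap.

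Being bottom, the component contains that whole maximal $i$-trap. It therefore also contains the selected edge leaving it, a contradiction. ∎

Let $D_i$ be the set of Even vertices that form steerable classes. For $u\in D_i$, fix a descending edge $(u,f_i(u))$.

Algorithm 1 uses three kinds of memory. A bit $\alpha$ records an outer edge and makes the next deviation co-live. A bit $\beta_i$ records a visit to priority $i$ and asks Even to descend. A register $\rho$ reports smaller priorities, which excuse her from descending.

> **Algorithm 1.** ExactTemplate$(G,p)$
>
> 1. The memory consists of a bit $\alpha$, a bit $\beta_i$ for each odd $i$, and $\rho\in\{0,\dots,d\}$. All are initially 0.
> 2. On an edge $(u,v)$, update the memory as follows.
>    - If the edge is outer, set $\alpha\gets1$. Otherwise, if it is a deviation, set $\alpha\gets0$.
>    - If $p(v)=i$, set $\beta_i\gets1$. Otherwise, if $u\in D_i$ and $v\ne f_i(u)$, set $\beta_i\gets0$.
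>    - If $u\in V_\square$, set $\rho\gets p(v)$. Otherwise set $\rho\gets\min(\rho,p(v))$.
> 3. $P\gets$ the edges leaving $W$.
> 4. $C\gets$ the deviations from memory states with $\alpha=1$.
> 5. For each odd $i$, $S_i\gets$ all edges of Even from memory states with $\rho<i$.
> 6. For each odd $i$ and $u\in D_i$, let $L_{i,u}$ consist of $S_i$ and the edges $(u,f_i(u))$ from memory states with $\beta_i=1$ and $\alpha=0$.
> 7. Return $(M,P,\{L_{i,u}\}_{i,u},C)$.

**Theorem 9.** *If $G$ has no hidden trap, then ExactTemplate$(G,p)$ is exact and has $(d+1)\,2^{\lceil d/2\rceil+1}$ memory states.*

*Proof.* The edges of $\sigma_0$ are always free, and all edges within $W$ are free when $\alpha=0$. So the template $T$ is conflict-free.

Consider a path in $W$ whose infinitely used edges in $G\times M$ form an end component. By Lemma 2(i), it suffices to show that such a path satisfies $\psi_T$ if and only if it satisfies $\varphi$. Let $H$ be its set $\mathrm{Inf}$ in $G$, which is also an end component. Let $r$ be the least priority in $H$.

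If Even moves infinitely often, then eventually $\rho\ge r$, and $\rho=r$ at infinitely many of her moves.

*Suppose $\varphi$ holds.* Then $H$ is good, so only finitely many steps use outer edges. After the last of them, at most one co-live edge is used. Thus $\psi_C$ holds.

Let a source of $L_{i,u}$ be visited infinitely often. If $r<i$, then $S_i$ is used infinitely often. If $r>i$, then this source lies over $u$ and has $\beta_i=1$ and $\alpha=0$. The bit $\beta_i$ is set only finitely often, so it is eventually constantly 1. Even therefore eventually always moves from $u$ to $f_i(u)$. In both cases $L_{i,u}$ is used infinitely often.

*Suppose $\psi_T$ holds and $r=i$ is odd.* By Lemma 2(ii), there are infinitely many deviations. The first deviation after any outer edge is co-live. Hence outer edges are used finitely often, and eventually $\alpha=0$. It follows that every descending edge in $H$ leads to an earlier class. Moreover, $S_i$ is used finitely often.

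Let $X$ be the set of vertices visited infinitely often with $\beta_i=1$. It contains a vertex of priority $i$. Let $K$ be the first class that meets $X$. We show that some descending edge from $K$ is used infinitely often with $\beta_i=1$ after the move.

- If $K$ is a steerable Random vertex, this follows from the end component property in $G\times M$.
- If $K=\{u\}$ with $u\in D_i$, it follows from the live-group $L_{i,u}$.
- Otherwise, the path cannot stay in $K$ forever. For an $i$-trap this follows from (1). For a single Odd vertex outside all $i$-traps, staying would need an inner self-loop, which is an $i$-trap. No move from $K$ clears $\beta_i$. So the path leaves $K$ infinitely often with $\beta_i=1$, and all edges leaving $K$ are descending.

The target of this edge lies in $X$ and in an earlier class. This contradicts the choice of $K$. ∎

### 3.3. Characterizing Games with Most Permissive Templates

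**Theorem 10.** *For an SG with a parity objective, the following are equivalent.*

1. *There is a most permissive finite template.*
2. *There is an exact finite template.*
3. *There is no hidden trap.*

*Given $W$, these conditions are decidable in polynomial time.*

*Proof.* Theorem 9 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. For $1\Rightarrow3$, let $T$ be most permissive with memory $M$. Suppose that a bad trap $H$ lies in a good end component $K$ within $W$.

Let $K\times M$ be the part of $G\times M$ over $K$. Consider the following routine for Even and Odd: at each vertex of $K\times M$, the owner cycles through its outgoing edges in $K\times M$. Under this routine, the infinitely used edges almost surely form a bottom strongly connected component of $K\times M$. Such a component projects onto all of $K$, so $\varphi$ holds almost surely.

Let $\sigma$ play the routine for as long as Odd does. It plays $\sigma_0$ after Odd's first departure from the routine, and also when the play starts outside $K$. This strategy is pure and finite-memory.

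It is also almost-sure winning from all of $W$. Plays on which Even uses $\sigma_0$ are won almost surely. Any set of plays without a departure is at most as likely as it is when Odd follows the routine, so the losing ones have probability zero.

Prohibiting all other moves turns $\sigma$ into a finite winning template. Hence $\sigma$ follows $T$. Let Odd follow the routine from a vertex of $K$. We obtain a bottom strongly connected component $B$ of $K\times M$ whose vertices are accessible and whose edges are free.

Now consider an Even vertex of $B$ over $H$. Its edges into $W$ lie over $H$, because $H$ is a trap. They are therefore in $B$ and free. Its other edges are prohibited, by Lemma 5. So $\sigma_T$ chooses uniformly among the edges of $H$ there.

Start at a vertex of $B$ over $H$, and let Odd also choose uniformly within $H$. The play stays in $B$, and almost surely $\mathrm{Inf}=H$ in $G$. Since $H$ is bad, this contradicts Lemma 5.

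For the complexity, we use the polynomial-time decomposition into maximal end components [16], always within $W$. An edge is inner exactly if, for some even $r$, it lies in an end component that is maximal among those with priorities at least $r$ and contains priority $r$. The maximal $i$-traps are found by the same decomposition, treating Even's vertices as random and allowing only inner edges and priorities at least $i$. A hidden trap exists exactly if (1) fails for some odd $i$. ∎

### 3.4. Templates for Other Objectives and for Optimal Strategies

Definitions 4 and 6 apply verbatim to any $\omega$-regular objective.

**Corollary 11.** *An exact finite template exists for:*

1. *every MDP with an $\omega$-regular objective;*
2. *every stochastic parity game in which no odd priority lies between two even priorities of the game;*
3. *every SG with a conjunction of safety, reachability, Büchi and co-Büchi objectives.*

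*Proof.* A deterministic parity automaton for the objective can be made part of the memory. So it suffices to treat its product with the game.

In an MDP, a trap is closed under all edges within $W$. It equals every end component within $W$ that contains it, so it is not hidden. This proves 1.

Every trap contains a good end component, since $\sigma_0$ wins when Odd stays in the trap. A hidden trap thus lies between two good end components, and its least priority lies strictly between two even priorities. This proves 2.

The objectives in 3 are intersections of a deterministic Büchi and a deterministic co-Büchi language. They have deterministic parity automata with priorities $\{1,2,3\}$, so 2 applies. ∎

Call $\sigma$ *subgame-optimal from $v$* if, after every finite path from $v$ consistent with $\sigma$, it guarantees the value of the last vertex. We use the usual reduction by values (cf. [15, 5]). Obtain $G^{\mathrm{opt}}$ by deleting Even's edges that lower the value and giving priority 0 to all vertices of value 0.

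**Proposition 12.** *If $G^{\mathrm{opt}}$ has no hidden trap, then some finite conflict-free template is followed, from each vertex, by exactly the subgame-optimal strategies. This holds for all MDPs with parity objectives and for all games in Corollary 11(2).*

*Proof.* In $G^{\mathrm{opt}}$, the value of the current vertex is a bounded submartingale with finite range. So it is almost surely eventually equal to some limit $\lambda$. The new parity objective is then almost surely equivalent to "$\varphi$ or $\lambda=0$".

A subgame-optimal strategy uses no deleted edge. Under it, the conditional probability of $\varphi$ is always at least the current value. By Lévy's zero-one law, $\varphi$ holds almost surely when $\lambda>0$. So the strategy is almost-sure winning in $G^{\mathrm{opt}}$.

Conversely, let a strategy be almost-sure winning in $G^{\mathrm{opt}}$. After each consistent path ending in $u$, it ensures
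$$\Pr[\varphi]\ge\Pr[\lambda>0]\ge\mathbb E[\lambda]\ge\mathrm{val}(u).$$

Since $\sigma_0$ is subgame-optimal, Even wins $G^{\mathrm{opt}}$ from every vertex. Apply Theorem 9 to it and prohibit the deleted edges.

For the last claim, $G^{\mathrm{opt}}$ is an MDP whenever $G$ is. In general, the value is constant on each end component of $G^{\mathrm{opt}}$, since a vertex of largest value in it has only successors of that value in it. An end component containing a hidden trap thus has positive value and carries the original priorities. The argument for Corollary 11(2) then applies. ∎

## 4. Fault-Complete Templates: Permissiveness and Sizes

When a hidden trap exists, every finite template loses some winning strategies. For resilient control, a weaker requirement is natural.

**Definition 13 (Fault-Complete Template).** A *fault* is a set $F$ of Even's edges whose removal creates no dead end. A winning template $T$ is *fault-complete* if the following holds for every fault $F$ and vertex $v$: if Even wins almost surely from $v$ without using $F$, then she can follow $T$ from $v$ without using $F$.

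This is precisely the analogue of the permissiveness of Bernet et al. [6].

**Lemma 14.** *A winning template is fault-complete if and only if every pure memoryless strategy that is almost-sure winning from $v$ follows it from $v$, for all $v$.*

*Proof.* For "if", apply Theorem 1 to the game without $F$. For "only if", let $F$ consist of all edges of Even that the strategy does not choose. ∎

### 4.1. Constructing Fault-Complete Templates

The upper bound simply records Even's choices.

**Proposition 15.** *Every stochastic parity game has a fault-complete template with at most $2^{|E|}$ memory states and $\mathbb L=C=\emptyset$.*

*Proof.* The memory is the partial function $g$ that records Even's latest choice at each vertex. There are $\prod_{u\in V_\square}(\deg u+1)\le2^{|E|}$ such functions, where $\deg$ is the out-degree.

Call $(u,g)$ *viable* if $g$ extends to a pure memoryless strategy that is almost-sure winning from $u$. At a viable vertex of Even, prohibit the edges that no such extension chooses. Leave all other vertices unconstrained. This template is conflict-free, and it is followed by the strategies in Lemma 14.

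A path from $W$ without prohibited edges visits only viable vertices and never changes a recorded choice. So $g$ stabilizes. Take a viable pair $(u,g)$ on the path with $g$ final and $u$ visited infinitely often. By Lemma 2(ii), $\mathrm{Inf}$ is good whenever it is an end component. Thus the template is winning. ∎

### 4.2. An Exponential Lower Bound

The bound holds under a much weaker requirement than fault-completeness. Fix an initial vertex $z$. Say that $T$ *tolerates* $\sigma$ if $\psi_P\wedge\psi_C$ has positive probability from $z$ when Even plays $\sigma$ and Odd always moves uniformly at random.

**Theorem 16.** *There is $\varepsilon>0$ such that, for infinitely many $n$, there is an SG with $n$ vertices, $O(n)$ edges, priorities $\{0,1,2\}$ and an initial vertex $z$, with the following property. There is a distribution on pure memoryless strategies, all almost-sure winning from every vertex, such that each finite winning template with memory $M$ tolerates a random one with probability at most $|M|\,2^{-\varepsilon n}$.*

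*In particular, every fault-complete template for this game has at least $2^{\varepsilon n}$ memory states.*

We first define the game and the distribution, and then prove three lemmas.

**The game.** We use 3-regular expanders [17]. There is $\gamma>0$ such that, for infinitely many $\ell$, some 3-regular graph $\Gamma$ on $[\ell]=\{1,\dots,\ell\}$ has this property:
$$\text{every $S\subseteq[\ell]$ with $|S|\le\ell/2$ contains at least $\gamma|S|$ nodes with a neighbor outside $S$.}\tag{2}$$
Put $\delta=4^{-1/\gamma}$. Choose integers $c,q\ge 2$, independent of $\ell$, with
$$\frac1c+3\Big(\frac c{c+1}\Big)^q\le\delta.\tag{3}$$
For $\ell\ge8$, the game $G_\ell$ is given below. Here $u,w\in[\ell]$ are nodes, $a\in[c]$ is a color, and $j\in[q]$.

| Vertex | Owner | Priority | Successors |
|---|---|---|---|
| $z$ | Odd | 0 | $(u,1)$ for all $u$ |
| $(u,a)$ | Odd | 2 | $z$, and $(u,a,w,j)$ for all neighbors $w$ of $u$ and all $j$ |
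| $(u,a,w,j)$, $w$ a neighbor of $u$ | Even | 2 | $(w,1),\dots,(w,c)$, and $r_w$ |
| $r_w$ | Random | 1 | $(w,1),\dots,(w,c)$ |

It has $\Theta(\ell)$ vertices and edges. Informally, Odd walks through $\Gamma$. At each step Even either picks the next color, or accepts priority 1 and lets Random pick it.

**The distribution.** For a coloring $b:[\ell]\to[c]$ and a pure memoryless strategy $s$, define
$$\sigma_{b,s}(u,a,w,j)=\begin{cases}(w,b(w))&\text{if }a=b(u),\\ s(u,a,w,j)&\text{otherwise.}\end{cases}$$
Under $\sigma_{b,s}$, no path from a vertex $(w,b(w))$ reaches priority 1 without passing through $z$. An end component that contains $r_w$ contains $(w,b(w))$. So if it is consistent with $\sigma_{b,s}$, it also contains $z$.

All end components consistent with $\sigma_{b,s}$ are therefore good. By Lemma 2(i), $\sigma_{b,s}$ is almost-sure winning from every vertex. We choose all values of $b$ and $s$ independently and uniformly.

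**Marked edges.** Fix a finite winning template $T$. Let $\mathcal A$ be the set of accessible vertices that do not lie over $z$. We extract from $T$ a way of driving the play onto a non-free edge.

**Lemma 17.** *One can assign a rank to each vertex of $\mathcal A$, and mark one outgoing edge at each Even and Random vertex of $\mathcal A$, so that the rank strictly decreases along every free marked edge and along every edge of Odd within $\mathcal A$.*

*Proof.* Give rank 0 to each Even vertex whose edge to $r_w$ is not free, and mark that edge. Then assign increasing ranks by the following rules.

- An Even or Random vertex is ranked once it has a free edge to a ranked vertex. That edge is marked.
- An Odd vertex is ranked once all its successors in $\mathcal A$ are ranked.

Suppose that the set $Y\subseteq\mathcal A$ of vertices that are never ranked is nonempty. Odd can stay in $Y$, and neither Random nor $\sigma_T$ can leave it. A play in $Y$ visits Even's vertices infinitely often. At each of them, $\sigma_T$ moves to priority 1 with probability at least $1/(c+1)$. Priority 0 is never seen, so Even loses almost surely. This contradicts Lemma 5. ∎

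The ranks and marks depend only on $T$. Call an Odd vertex of $\mathcal A$ a *position*. Let $x$ be a position over $(u,a)$. We call $u$ the *node* of $x$.

A *move* $(x,w,j)$ leads from $x$ to its successor over $(u,a,w,j)$. The marked edge of that successor is the *marked edge of the move*. If this edge is free, then following one or two marked edges leads to a position $\mathrm{next}(x,w,j)$. This position has node $w$ and smaller rank than $x$.

Given $(b,s)$, the move is *open* if $a\ne b(u)$ and $s(u,a,w,j)$ agrees with its marked edge. In that case $\sigma_{b,s}$ takes the marked edge.

For a set $I$ of positions, we use the following notation.

- $R(I)$ is the closure of $I$ under $\mathrm{next}$, along open moves whose marked edge is free.
- $N(I)$ is the set of nodes of the positions in $R(I)$.
- $I$ is *clean* if every open move from $R(I)$ has a free marked edge.

Put $\theta=\ell/(8q)$. Call $I$ a *bottleneck* if it is clean and $\theta\le|N(I)|\le\ell/2$.

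For an accessible vertex $(z,m)$ and $k\in[\ell]$, let $I_{m,k}$ be the set of its successors over $(1,1),\dots,(k,1)$. Let $\mathcal I$ consist of these sets and of all singletons of positions. The family $\mathcal I$ does not depend on $(b,s)$, and $|\mathcal I|\le(c+1)\ell|M|$.

**Lemma 18.** *If $T$ tolerates $\sigma_{b,s}$, then some $I\in\mathcal I$ is a bottleneck.*

*Proof.* Under $\sigma_{b,s}$ and uniform moves of Odd, the product is a finite Markov chain. Almost every path eventually enters a bottom strongly connected component and uses all its edges infinitely often. By tolerance, there is such a component $B$ whose vertices are accessible and whose edges are free.

Take an open move from a position in $B$. Its marked edge is taken by $\sigma_{b,s}$, so it lies in $B$ and is free. The next position is again in $B$. Hence every set of positions in $B$ is clean.

Suppose that some position $x\in B$ has $|N(\{x\})|\ge\theta$, and choose one of least rank. It has at most $3q$ open moves. Each leads to a position in $B$ of smaller rank, whose set of nodes has size below $\theta$. Thus
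$$|N(\{x\})|\le1+3q\theta=1+3\ell/8\le\ell/2,$$
and $\{x\}$ is a bottleneck.

Otherwise, $|N(\{x\})|<\theta$ for every position $x\in B$. Since $z$ is reachable from everywhere, $B$ contains some $(z,m)$ and all its successors. The sets $N(I_{m,k})$ grow by fewer than $\theta$ nodes at a time, and $N(I_{m,\ell})=[\ell]$. The first of them with at least $\theta$ nodes has fewer than $2\theta\le\ell/2$. The corresponding $I_{m,k}$ is a bottleneck. ∎

**Lemma 19.** *Each fixed set $I$ of positions is a bottleneck with probability at most $2^{1-\theta}$.*

*Proof.* Let the *data* of a node $u$ consist of $b(u)$ and all values $s(u,\cdot,\cdot,\cdot)$. The data of different nodes are independent. Whether a move from $x$ is open depends only on the data of the node of $x$.

Explore $R(I)$ by breadth-first search, breaking ties in a fixed order. Reveal the data of $u$ when the search first processes a position $x$ with node $u$. Call $u$ *blocked* if, for some neighbor $w$, none of the moves $(x,w,1),\dots,(x,w,q)$ is open at this first position.

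The position $x$ is determined by the data revealed earlier, while the data of $u$ are fresh. Let $x$ lie over $(u,a)$. Then $b(u)=a$ has conditional probability $1/c$. Each value $s(u,a,w,j)$ independently matches its marked edge with probability $1/(c+1)$. By (3), $u$ is blocked with conditional probability at most $\delta$.

Consequently, for any set $J$ of indices, the probability that the $k$-th revealed node exists and is blocked for all $k\in J$ is at most $\delta^{|J|}$.

Suppose that $I$ is clean and $|N(I)|=h\le\ell/2$. The revealed nodes are exactly those of $N(I)$. A revealed node that is not blocked has all its neighbors in $N(I)$. By (2), at least $\gamma h$ of the first $h$ revealed nodes are blocked. A union bound over the sets $J\subseteq[h]$ with $|J|\ge\gamma h$ shows that this has probability at most
$$2^h\delta^{\gamma h}=2^{-h}.$$
Summing over the integers $h\ge\theta$ gives the claim. ∎

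*Proof of Theorem 16.* By Lemmas 18 and 19, $T$ tolerates $\sigma_{b,s}$ with probability at most
$$(c+1)\,\ell\,|M|\,2^{1-\ell/(8q)}.$$
Since $c$ and $q$ are constants and $n=\Theta(\ell)$, this is at most $|M|2^{-\varepsilon n}$ for a suitable $\varepsilon>0$ and all large $\ell$. By Lemma 14, a fault-complete template tolerates every $\sigma_{b,s}$. ∎

The bound also applies to individual mixed strategies. As in [1], a strategy is *at least as permissive* as another if it allows every path that the other allows.

**Corollary 20.** *In the games of Theorem 16, let $\sigma$ be a finite-memory strategy that is almost-sure winning from every vertex. If $\sigma$ is at least as permissive as every $\sigma_{b,s}$, then it has at least $2^{\varepsilon n}$ memory states.*

*Proof.* On the memory of $\sigma$, prohibit Even's edges of probability zero. Make each of her other edges a singleton live-group. This template is conflict-free and tolerates every $\sigma_{b,s}$.

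Suppose that a path satisfies the template and that its infinitely used edges form an end component of the product. This component is reachable under $\sigma$ and closed under all moves of $\sigma$. Odd can reach it with positive probability and then almost surely visit all of it forever. So it is good. Thus the template is winning, and Theorem 16 applies. ∎

## 5. Strategy Templates with Counters

The extraction procedure of [1] keeps weights that take unboundedly many values. Allowing unbounded memory in the template itself avoids the obstacles above for all finite-memory strategies. Algorithm 2 makes a deviation co-live when an odd priority has occurred suspiciously often. Its threshold grows whenever a smaller priority is seen.

> **Algorithm 2.** CounterTemplate$(G,p)$
>
> 1. Keep a bit $\alpha$, initially 0. For each odd $i$, keep counters $e_i$ and $x_i$, initially 1 and 0.
> 2. On an edge $(u,v)$, for each odd $i$: if $p(v)<i$, increment $e_i$ and set $x_i\gets0$; if $p(v)=i$, increment $x_i$.
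> 3. Call the step *late* if $p(v)=i$ is odd and now $x_i>e_i^2$. On a late step set $\alpha\gets1$. Otherwise, on a deviation, set $\alpha\gets0$.
> 4. Prohibit the edges leaving $W$. Make deviations from memory states with $\alpha=1$ co-live. Use no live-groups.

**Theorem 21.** *For every stochastic parity game, CounterTemplate$(G,p)$ is winning. Every finite-memory strategy that is almost-sure winning from $v$ follows it from $v$.*

*Proof.* The edges of $\sigma_0$ are free, so the template is conflict-free. A losing path has infinitely many late steps. The first deviation after a late step is co-live. So a losing path from $W$ that satisfies the template stays in $W$ and has finitely many deviations. By Lemma 2, such paths have probability zero.

Let $\sigma$ be finite-memory and almost-sure winning from $v$. It uses no prohibited edge. Fixing $\sigma$ leaves a finite game between Odd and Random, which we restrict to its reachable part. All end components of this game are good.

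Fix an odd $i$, and stop this game at the first priority below $i$. No end component among the remaining states contains priority $i$. Collapse each maximal one to a single vertex, where Odd may exit or stop. The resulting game has no end component, so its expected length is bounded by some $N$, uniformly over initial states and strategies [16]. Each visit to priority $i$ is a step of this game. Hence, after any history, the expected number of visits to priority $i$ before the next smaller priority is at most $N$.

By Markov's inequality, the probability that $x_i$ exceeds $e^2$ while $e_i=e$ is at most $N/e^2$. By the Borel–Cantelli lemma, this almost surely happens for only finitely many $e$. For each $e$, the counter $x_i$ is almost surely incremented only finitely often while $e_i=e$. So there are almost surely finitely many late steps, and therefore finitely many uses of co-live edges. ∎

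Consequently, combining separately computed templates loses no solvable instance.

**Corollary 22.** *Let $T_1,\dots,T_k$ be exact templates or counter templates for parity objectives $\varphi_1,\dots,\varphi_k$ on one SG. Let $v$ lie in all their winning sets. Then Even wins $\varphi_1\wedge\dots\wedge\varphi_k$ almost surely from $v$ if and only if some strategy follows all of $T_1,\dots,T_k$ from $v$.*

*Proof.* A strategy that follows all the templates wins each objective almost surely. Conversely, the conjunction is a Streett objective. If Even wins it almost surely, she does so with a finite-memory strategy [18]. This strategy follows each $T_j$, by exactness or by Theorem 21. ∎

The combined template need not be conflict-free, and the corollary does not claim that a common strategy is easy to find.

## 6. Conclusion

This work determined how permissive strategy templates with memory can be in stochastic parity games. Hidden traps are the only obstacle to a most permissive finite template. Without them, memory depending only on the priorities captures every almost-sure winning strategy. With them, even surviving all survivable faults can cost exponentially many memory states. For three priorities, this cost disappears when either the adversary or the random player is absent. Unbounded counters retain all finite-memory almost-sure winning strategies in every game.

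Two questions remain. We do not know whether the exponential dependence on the number of priorities in Theorem 9 is necessary. It would also be useful to determine the memory needed to survive faults of bounded size, since the faults in Theorem 16 disable a linear number of edges.
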